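\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,mathtools,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\noindent\textbf{Step~#1.}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Erasure Is Optimal among All Interactive Randomized Responses under a Universally Composable Security Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investigator questions $n$ respondents about private data drawn independently from an unknown distribution. She may return to each respondent many times. Each respondent is protected by the universally composable security measure: no way of questioning separates two values of its datum by more than $\delta$ in variational distance. We prove that the transcript of every such protocol with $e^{o(\delta n)}$ questions can be generated, with vanishing error, from $(1+o(1))\delta n$ raw samples. The bound does not depend on the alphabets. Hence the non-interactive erasure mechanism is asymptotically optimal among fully interactive protocols, simultaneously for all alphabets and all decision problems with bounded loss. More generally, $\delta$ can be replaced by a contraction coefficient. In particular, a fully interactive $\epsilon$-locally private protocol is worth at most $(1+o(1))\,n\tanh^2(\epsilon/2)$ raw samples under the corresponding bound on its length. Both constants are best possible.
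\end{abstract}

\begin{IEEEkeywords}
universally composable security measure, $(0,\delta)$-differential privacy, full interaction, erasure mechanism, contraction coefficient, comparison of experiments
\end{IEEEkeywords}

\section{Introduction}\label{S1}
Randomized response \cite{Warner} lets an investigator learn about a population while learning little about its members. When the private data also serve in other cryptographic protocols, leakage should be measured in variational distance, which is the universally composable (UC) security measure \cite{Canetti}. Yoshida, Yung, and Hayashi \cite{YYH} solved the resulting design problem for binary data. Their optimum at security level $\delta$ is the \emph{erasure mechanism}: reveal the datum with probability $\delta$, and otherwise say nothing. It maximizes all their objective functions at once. They expected that this universality would be lost for a private data set $\X$ with $|\X|\ge3$.

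For one respondent it is indeed lost. Let $|\X|=3$ and $\delta=1/2$. A respondent may name at random one of the two values that it does not hold. The investigator can then exclude a value with certainty, which erasure does not allow. Larger alphabets admit many other extremal mechanisms \cite{EJ,RVKS}.

Interaction enlarges the design space much further. UC security refers to an arbitrary environment, so it is natural to let the investigator revisit a respondent with questions that depend on what the others have said. This is called \emph{full interaction}. Under $(\epsilon,0)$-differential privacy, it can save an exponential factor in the number of respondents \cite{JMR}.

We show that under the UC-security measure neither larger alphabets nor full interaction give an advantage over erasure, as long as the goal concerns the population. From the erasure responses of $(1+o(1))n$ respondents, one can generate the entire transcript of any secure protocol with $n$ respondents, without knowing the population. The only restriction is that the number of questions be subexponential in $\delta n$. Table~\ref{T1} compares this statement with preceding studies.

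\begin{table}[t]
\caption{Scope of preceding results and of this paper}\label{T1}
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
 & Constraint & $|\X|$ & Interaction & Objective\\
\hline\hline
Kairouz et al.\ \cite{KOV} & $(\epsilon,\delta)$-DP & $2$ & none & all\\
\hline
Yoshida et al.\ \cite{YYH} & (weighted) UC measure & $2$ & none & sublinear functions\\
\hline
Polyanskiy and Wu \cite{PW} & contraction & any & one answer each & mutual information\\
\hline
Joseph et al.\ \cite{JMNR} & $(\epsilon,0)$-DP & any & full & testing, up to constants\\
\hline
This paper & UC measure, contraction & any & full & all, with sharp constant\\
\hline
\end{tabular}
\end{table}

The main difficulty is that one sample must serve two purposes. Some answers nearly identify a datum, and each of them uses up a sample point. Other answers are weakly informative, and they depend on averages over the whole sample. A fully interactive investigator can collect weak answers first and decide afterwards which data are to be revealed. We construct simple simulators that reserve a small part of the sample for the weak answers. Each of them is biased. We cancel the bias by a signed combination, and we prove that this combination is almost a probability kernel.

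Section~\ref{S2} gives the model and the optimality theorem. Section~\ref{S3} derives it from a theorem on contraction coefficients and constructs the simulator. Section~\ref{S4} bounds the information spent by a protocol, and Section~\ref{S5} completes the proof. Section~\ref{S6} examines the assumptions. Section~\ref{S7} discusses earlier work, and Section~\ref{S8} concludes.

\section{Optimal protocol}\label{S2}
All alphabets are finite but arbitrarily large. We write $\|\cdot\|_1$ for the total variation norm of a measure, $d_1(p,p'):=\|p-p'\|_1/2$, and $P[f]:=\sum_xP(x)f(x)$.

A \emph{respondent} holds a datum $x\in\X$ and private coins. Its local histories $v=(a_1,y_1,\dots,a_j,y_j)$ of questions and answers form a finite tree, whose elements we call nodes. Let $q_v(x)$ be the probability that it gives the answers in $v$ when asked the questions in $v$. Thus $q_\emptyset=1$ and $\sum_yq_{vay}=q_v$ for each question $a$ that it accepts at $v$. Different respondents may follow different rules.

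An \emph{examiner} is a deterministic rule that, at each node, either stops or asks an accepted question. If $\mathcal E$ is its set of terminal nodes, then $x\mapsto(q_v(x))_{v\in\mathcal E}$ is a channel.

\begin{definition}
A respondent is $\delta$-secure if the channel $W$ of every examiner satisfies $d_1(W(\cdot|x),W(\cdot|x'))\le\delta$ for all $x,x'\in\X$.
\end{definition}

In a \emph{protocol}, $n$ respondents hold independent data with an unknown distribution $P$. At each step, the investigator chooses a respondent and a question, using her own coins and everything said so far. The \emph{transcript} is the record of all steps. We say that the protocol has \emph{size} $(n,T)$ if $T\ge\max\{n,2\}$ and at most $T$ questions are asked. It is $\delta$-secure if all its respondents are. When every respondent answers once through the same channel, this is the setting of \cite{YYH} with equal weights.

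\begin{theorem}\label{thm:erasure}
For every $\tau\in(0,1)$ there is a constant $C_\tau$ with the following property. Take any $\X$, any $\delta\in(0,1]$, and any $\delta$-secure protocol of size $(n,T)$. Let
\[
n'\ge(1+\tau)n+C_\tau\delta^{-1}\ln T .
\]
Then there is a randomized map from the responses of $n'$ respondents using the erasure mechanism to transcripts, whose output is within variational distance $\tau$ of the true transcript for every $P$.
\end{theorem}

Consequently, for any loss with values in $[0,1]$ that depends on $P$ and on a decision, every risk function achieved by the protocol is achieved up to $\tau$ by erasure, uniformly in $P$. This covers estimation, testing, selection, learning, and sampling, even when $|\X|$ is far larger than $n$.

\section{Simulation with general contraction coefficient}\label{S3}
The \emph{contraction coefficient} $\eta(W)$ of a channel $W$ is the least $\eta$ such that
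\begin{equation}\label{eq:eta}
\sum_y\frac{P[hW(y|\cdot)]^2}{P[W(y|\cdot)]}\le\eta P[h^2]
\end{equation}
for all distributions $P$ and all functions $h$ with $P[h]=0$. Here $0/0:=0$. Thus $\eta(W)$ is the largest fraction of Fisher information that $W$ can retain. It suffices to check \eqref{eq:eta} for $P$ supported on two points \cite[Theorem~2]{OP}. Writing $p=W(\cdot|x)$ and $p'=W(\cdot|x')$, we obtain
\begin{equation}\label{eq:two}
\eta(W)=\sup_{x,x',\,0<s<1}\sum_y\frac{s(1-s)(p-p')^2}{sp+(1-s)p'}
=1-\inf_{x,x',\,0<s<1}\sum_y\frac{pp'}{sp+(1-s)p'} .
\end{equation}
A protocol \emph{has contraction} $\eta$ if $\eta(W)\le\eta$ for every examiner of every respondent.

\begin{theorem}\label{thm:main}
For every $\tau\in(0,1)$ there is a constant $C'_\tau$ with the following property. For any $\X$ and any protocol of size $(n,T)$ with contraction $\eta$, there is a randomized map that takes at most
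\[
(1+\tau)\eta n+C'_\tau\ln T
\]
independent samples from $P$, and whose output is within variational distance $\tau$ of the transcript for every $P$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:erasure}]
The last summand in \eqref{eq:two} is at least $\min\{p,p'\}$. Hence a $\delta$-secure protocol has contraction $\delta$. The erasure responses contain a binomial number of samples, with mean $\delta n'$. If $C_\tau$ is large, Chebyshev's inequality shows that this number exceeds $(1+\tau/2)\delta n+C'_{\tau/2}\ln T$ with probability at least $1-\tau/2$. Apply Theorem~\ref{thm:main} with $\tau/2$.
\end{proof}

\begin{corollary}\label{cor:dp}
If the channel of every examiner is $(\epsilon,\delta)$-differentially private, then Theorem~\ref{thm:main} holds with $\eta=\delta+(1-\delta)\tanh^2(\epsilon/2)$.
\end{corollary}
\begin{proof}
The first sum in \eqref{eq:two} is an $f$-divergence. By \cite[Theorem~18]{KOV}, it is maximized among $(\epsilon,\delta)$-private pairs by the mechanism that reveals a bit with probability $\delta$, and otherwise reports it flipped with probability $\pi=1/(1+e^\epsilon)$. For this mechanism, the second sum in \eqref{eq:two} is at least $4(1-\delta)\pi(1-\pi)$.
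\end{proof}

When $\delta=0$, the hypothesis covers the usual fully interactive model, in which the transcript is $\epsilon$-differentially private. Indeed, take as questions the transcript prefixes that can occur. Changing one datum from $x'$ to $x$ multiplies the probability of a prefix by $q_v(x)/q_v(x')$. Thus every lower bound on non-private sample complexity, however it was proved, transfers to full interaction with the factor $\coth^2(\epsilon/2)$, up to the error terms in Theorem~\ref{thm:main}.

The proof of Theorem~\ref{thm:main} occupies the rest of this section and Sections~\ref{S4} and~\ref{S5}.

\subsection{Conventions}
By conditioning on her coins, we assume that the investigator is deterministic. We cut all trees at depth $T$. The theorem is trivial if $n$ samples are allowed. Otherwise we may increase $\eta$ so that $(1+\tau)\eta n$ absorbs the term $C'_\tau\ln T$. Put
\[
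\gamma:=\tau/20,\qquad m:=\eta n/(1-5\gamma).
\]
It now suffices to treat an arbitrary sequence of protocols and distributions $P$ with $\eta\le1$ and $m/\ln T\to\infty$. All limits refer to this sequence, and $O_p$, $o_p$ denote orders in probability. Note that $m\le2T$, $T\to\infty$, and eventually $\eta\ge1/T$.

The simulator uses two auxiliary samples of size $r:=\lceil\gamma m\rceil$ and a main sample of Poisson size with mean $m$. The total is at most $(1+\tau)\eta n$ with probability tending to one. We choose large integers $k,L,M$ in this order, depending only on $\gamma$. Unless stated otherwise, positive constants $C,c$ depend only on $\gamma$.

\subsection{Hidden and open respondents}
Let $P_1,P_2$ be the empirical distributions of the auxiliary samples. For each node $v$ of each respondent, let $t_v$ be the $\lceil r/L\rceil$-th largest value of $q_v$ on the first sample. We call $x$ \emph{large} at $v$ if $q_v(x)>Mt_v$, and \emph{huge} at $v$ if $q_v(x)>M^2t_v$. Let $\mathcal H_v$ be the set of $x$ that are huge at $v$ or at an ancestor of $v$. We call $v$ \emph{overrun} if $P_2(\mathcal H_v)>1/(8L)$. Define
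\[
S_v:=\begin{cases}\emptyset&\text{if $v$ is overrun},\\ \X\setminus\mathcal H_v&\text{otherwise},\end{cases}
\qquad B_v:=q_v\one_{S_v}.
\]
The sets $S_v$ decrease along every path.

We extend the transcript as follows. A respondent is \emph{hidden} while its datum lies in $S_v$. Each question takes one unit of time. If the answer that a hidden respondent is about to give takes its datum out of this set, then it \emph{opens}: it announces its datum at a uniformly random instant of that unit. For a question $a$ at $v$, put
\[
H:=B_v-\sum_yB_{vay}\ge0,\qquad B^\xi:=B_v-\xi H\quad(0\le\xi\le1).
\]
By Bayes' rule, a respondent that is still hidden at time $\xi$ of this unit
\begin{equation}\label{eq:true}
\text{opens with $x$ at rate }\frac{P(x)H(x)}{P[B^\xi]},\quad
\text{and, if it does not open, answers $y$ with probability }\frac{P[B_{vay}]}{P[B^1]}.
\end{equation}
It suffices to simulate the extended transcript.

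\subsection{Plug-in simulators}
For $\kappa\in[\gamma/2,\gamma]$, we define a Markov kernel $\mathsf K_\kappa$ from the counts of the main sample to extended transcripts.

Put each sample point into a \emph{pilot} with probability $\kappa$. Let $\hat P$ be the counting measure of the pilot divided by $\kappa m$; its total mass need not be one. Give each other point an independent uniform mark in $[0,(1-\kappa)m]$. Keep a level $\hat D(x)$ for each $x$, initially zero.

When a hidden respondent is questioned, raise each level $\hat D(x)$ at speed $H(x)/\hat P[B^\xi]$. If a level $\hat D(x)$ reaches the mark of a point equal to $x$, stop raising the levels and let the respondent open with $x$. It answers $y$ with probability $(q_{vay}(x)-B_{vay}(x))/H(x)$, and afterwards follows its own rule with datum $x$. If no mark is reached, it answers $y$ with probability $\hat P[B_{vay}]/\hat P[B^1]$. If a required denominator vanishes, output a failure symbol.

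The pilot and the marks are internal coins of $\mathsf K_\kappa$. Averaging over them is essential below.

\subsection{Extrapolation}
The noise in $\hat P$ has variance proportional to $s=1/\kappa$. We extrapolate to $s=0$. Let $\Omega$ be a thin open rectangle, symmetric about the real axis, that contains $[0,2/\gamma]$. Its size depends only on $\gamma$ and is fixed in Lemma~\ref{lem:gauss}.

\begin{lemma}\label{lem:extra}
For every $\tau'>0$ there are finitely many $s_j\in[1/\gamma,2/\gamma]$ and $c_j\in\mathbb R$ with $\sum_jc_j=1$ such that every bounded holomorphic function $f$ from $\Omega$ to a Banach space satisfies
\[
\Bigl\|f(0)-\sum_jc_jf(s_j)\Bigr\|\le\tau'\sup_\Omega\|f\| .
\]
\end{lemma}
\begin{proof}
Consider the Hilbert space of square-integrable holomorphic functions on $\Omega$. By the identity theorem, evaluations at points of $[1/\gamma,2/\gamma]$ span a dense subspace of its dual. Approximating evaluation at $0$ gives the scalar inequality with $\tau'/2$ and complex $c_j$. Applying it also to $\overline{f(\bar s)}$ allows us to take real parts. The case $f=1$ shows that adding $1-\sum_jc_j$ to $c_1$ costs at most another $\tau'/2$. The Hahn--Banach theorem gives the general case.
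\end{proof}

Our simulator is the normalized positive part of a signed kernel, taken separately for each value of the sample:
\begin{equation}\label{eq:sim}
\mathsf R:=\sum_jc_j\mathsf K_{1/s_j},\qquad \mathsf K:=\mathsf R_+/\|\mathsf R_+\|_1 .
\end{equation}
It does not depend on $P$. Since $\mathsf R$ has total mass one, $\|\mathsf K-\mathsf R\|_1=\|\mathsf R\|_1-1$.

\section{Information spent by a protocol}\label{S4}
From now on we restrict $\X$ to the support of $P$. The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2(P)$, and kernels of operators are taken with respect to $P$.

\subsection{Probability of opening}
Taking $s=M^{-1/2}$ in \eqref{eq:two}, we find that every examiner satisfies
\begin{equation}\label{eq:cM}
\sum_{v\in\mathcal E:\ q_v(x)>Mq_v(x')}q_v(x)\le c_M\eta,\qquad
c_M:=\frac{1+M^{-1/2}}{(1-M^{-1/2})(1-1/M)^2}.
\end{equation}
We require $c_M/(1-1/L)\le1+\gamma/2$.

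\begin{lemma}\label{lem:open}
For any examiner and any $x,x'$, the following hold when the datum is $x$.
\begin{enumerate}
\item[(i)] The probability that $x$ ever becomes large is at most $(1+\gamma/2)\eta$.
\item[(ii)] The probability that $x'$ becomes huge while $x$ has never been large is at most $2\eta/M$.
\item[(iii)] The probability of reaching an overrun node while $x$ has never been large is at most $16L\eta/M$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), stop the examiner when $x$ first becomes large. At such a node, $q_v(x)>Mq_v(x')$ for a $P_1$-fraction at least $1-1/L$ of the points $x'$. Average \eqref{eq:cM} over $x'\sim P_1$. For (ii), stop at the first node in question. There $q_v(x)\le Mt_v<q_v(x')/M$, so \eqref{eq:cM} with $x,x'$ exchanged gives the bound. For (iii), each path in question belongs to the event in (ii) for a $P_2$-fraction at least $1/(8L)$ of the points $x'$.
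\end{proof}

\subsection{Removal of atypical nodes}
Call a node $v$ \emph{good} if
\[
P(q_v\ge t_v)\ge\frac1{2L},\qquad P(q_v>t_v)\le\frac2L,\qquad P(\mathcal H_v)\le P_2(\mathcal H_v)+\frac1{8L},
\]
and \emph{bad} otherwise. A good node that is not overrun has $P[B_v]\ge t_v/(4L)$. Hence every good node satisfies
\begin{equation}\label{eq:flat}
B_v\le\Gamma P[B_v],\qquad\Gamma:=4LM^2 .
\end{equation}
By Hoeffding's inequality, a given node is bad with probability at most $Ce^{-cr}$, even conditionally on any one auxiliary point.

The probability that respondent $i$ passes through $v$, given its datum $x$, has the form $e_i(v)q_v(x)$. Here $e_i(v)$ is the probability that the rest of the protocol asks it the questions in $v$. We have $\sum_i\sum_{v\ne\emptyset}e_i(v)P[q_v]\le T$ and $t_v\le LP_1[q_v]$. Therefore
\[
\beta:=\sum_i\sum_{v\text{ bad}}e_i(v)\bigl(t_v+P[q_v]\bigr)
\]
has mean at most $CTe^{-cr}$. We condition on auxiliary samples with $\beta\le T^{-5}$, an event whose probability tends to one.

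Call a question $a$ at $v$ \emph{risky} if
\[
\sum_{y:\ vay\text{ bad}}\bigl(t_{vay}+P[q_{vay}]\bigr)>T^{-4}P[B_v].
\]
A risky question is put to a hidden respondent with probability at most $\beta T^4\le1/T$. For the analysis only, define the \emph{cleaned protocol}: set $S_v:=\emptyset$ at bad nodes and their descendants, and let the investigator halt instead of putting a risky question to a hidden respondent. Its ordinary transcript is within $o(1)$ of the true one.

\emph{All notation below refers to the cleaned protocol, except in the definition of $\mathsf K_\kappa$.} Examiners ask no risky questions and stop when $B_v=0$. For such an examiner, the bad nodes that it can reach satisfy
\begin{equation}\label{eq:badmass}
\textstyle\sum_vt_v\le T^{-3}=o(\eta).
\end{equation}
By Lemma~\ref{lem:open} and \eqref{eq:badmass}, if $M$ is large then the probability of opening is at most $(1+\gamma)\eta$ for every datum. Moreover, \eqref{eq:flat} now holds for all $B_v$, and hence for all $B^\xi$.

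\subsection{Martingales and concentration}
While respondent $i$ is hidden, let $G_i:=B/P[B]$, where $B$ is its current function $B_v$ or $B^\xi$. After it opens, let $G_i:=0$. Let $A_i$ start at zero and grow at speed $H/P[B^\xi]$ while $i$ is hidden and being questioned. These are functions on $\X$, and $0\le G_i\le\Gamma$.

The posterior probability that $i$ holds $x$ equals $P(x)G_i(x)$ plus the indicator that it has opened with $x$. By \eqref{eq:true}, this indicator has compensator $P(x)A_i(x)$. Hence
\[
U_i:=G_i+A_i-1
\]
is a martingale. Put
\[
D:=\sum_iA_i,\qquad \bar D:=\min\{D,(1-3\gamma)m\},\qquad w:=1-\bar D/m,\qquad u:=\frac1{\sqrt m}\sum_iU_i .
\]
Let $b$ denote the function $G_i$ of the respondent currently questioned. Define operators on $L^2(P)$ by
\begin{equation}\label{eq:ops}
V:=\sum_{\text{jumps }\Delta u}\Delta u\otimes\Delta u,\qquad
Fh:=\frac1m\int\ip bh\,d\bar D,\qquad
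\Sigma:=w+F+F^*-V,
\end{equation}
where the integral is over time and $w$ acts by multiplication. The kernel of $F$ is bounded by $\Gamma$. Unless a time is mentioned, all processes are evaluated at the end of the protocol.

Let $Y_i$ be a function of the extended local history of respondent $i$ that does not change after opening. Call it \emph{tame} if $\E|Y_i|^p\le p!\,C^p\eta$ for every integer $p\ge1$ and every examiner, the datum being drawn from $P$. Fixed linear combinations of tame functions are tame. We use Garsia's lemma \cite{DM}: if a nondecreasing adapted process $Y$ starts at zero, and its expected remaining increase (including the present jump) is always at most $C$, then $\E Y^p\le pC\,\E Y^{p-1}$. Such a process is thus tame if its mean is $O(\eta)$.

\begin{lemma}\label{lem:conc}
Suppose that the $Y_i$ are tame and that $\E Y_i\le\lambda$ for every examiner. Then, for any fixed $\alpha>0$ and $p\ge1$,
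\[
\E\Bigl(\sum_iY_i-n\lambda-\alpha m\Bigr)_+^p\le C'e^{-c'm}
\]
in the protocol, where $C',c'>0$ depend only on $\gamma,\alpha,p$.
\end{lemma}
\begin{proof}
For small $t>0$, every examiner has $\E e^{tY_i}\le\exp(t\lambda+Ct^2\eta)$. To each local history assign the largest conditional expectation of $e^{tY_i}$ that an examiner can achieve from there. A question changes only one of these $n$ values, so their product is a supermartingale. It dominates $\exp(t\sum_iY_i)$. Hence $\E\exp(t\sum_iY_i)\le\exp(tn\lambda+Ct^2m)$, and a small $t$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(i)] $\E\|D-\bar D\|^2\to0$. With probability tending to one, no respondent opens with a datum $x$ at a time when $D(x)>(1-3\gamma)m$.
\item[(ii)] $\E\,P[u^4]$ and $\E\sum_xP(x)V(x,x)^2$ are at most $C$. There is a constant $C_0$ such that $\Pr(\tr V<C_0)\to1$.
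\item[(iii)] For each fixed $\alpha>0$, we can write $F=F'+F''$, where $F'$ has trace norm $O_p(1)$ and $F''$ has Hilbert--Schmidt norm at most $\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Under any examiner, $\E A_i(x)$ is the probability of opening given the datum $x$, which is at most $(1+\gamma)\eta$. The expected remaining increase of $A_i(x)$ is at most $G_i(x)\le\Gamma$. So $A_i(x)$ is tame. Since $(1+\gamma)\eta n\le(1-4\gamma)m$, Lemma~\ref{lem:conc} gives the first claim. The expected number of openings excluded by the second claim is $\E\,P[D-\bar D]$.

(ii) Taking $s=1/2$ in \eqref{eq:two} gives $\sum_{v\in\mathcal E}(\sqrt{q_v(x)}-\sqrt{q_v(x')})^2\le2\eta$. The probability of opening is $O(\eta)$, so the same sum with $B_v$ in place of $q_v$ is $O(\eta)$. By \eqref{eq:flat} and Jensen's inequality,
\[
\E(G_i(x)-1)^2\le2\eta+\sum_{v\in\mathcal E}\frac{(B_v(x)-P[B_v])^2}{P[B_v]}\le C\eta .
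\]
Thus the quadratic variation of $U_i(x)$ has mean $\E U_i(x)^2\le C\eta$. Its expected remaining increase is bounded, because $G_i$ is bounded and the remaining increase of $A_i(x)$ has a bounded conditional second moment. So it is tame. These quadratic variations sum to $mV(x,x)$. Lemma~\ref{lem:conc} gives the claims on $V$, and the Burkholder--Davis--Gundy inequality gives the claim on $u$.

(iii) For each $i$, cut the time axis whenever $G_i$ has moved by at least $\alpha$ in $L^2(P)$ since the preceding cut. Let $J_i$ be the number of cuts. Since $U_i$ is a martingale and $A_i$ is nondecreasing,
\[
\alpha^2\E J_i\le2\E\|U_i\|^2+2\E\|A_i\|^2\le C\eta .
\]
Define $F'$ by replacing $b$ in \eqref{eq:ops} with its value at the last cut, or with $1$ before the first cut. Then $\|F-F'\|_{\rm HS}\le\alpha$. The operator $F'$ is the sum of $h\mapsto P[h]\bar D/m$ and of one rank-one operator for each cut. The latter has norm at most $\Gamma/m$ times the norm of the increase of $A_i$ until the next cut. Hence the trace norm of $F'$ is at most $1+(\Gamma/m)\sum_i(J_i+\|A_i\|^2)=O_p(1)$.
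\end{proof}

The next lemma is the source of the sharp constant. It says that the information in the weak answers and that in the openings together fit into $m$ samples, in all directions at once.

\begin{lemma}\label{lem:budget}
With probability tending to one, $\Sigma\succeq2\gamma I$.
\end{lemma}
\begin{proof}
\step{1} We first treat one examiner and a fixed tuple $x_1,\dots,x_k$ with empirical distribution $Q$. For $h$ with $Q[h]=0$, put
\[
\Psi_i(h):=\frac{Q[hG_i]^2}{Q[G_i]}+Q[A_ih^2].
\]
Define an \emph{overlap} $O_i(x,x')$ as follows. Each time that a question $a$ is put to the hidden respondent $i$ at $v$, increase it by
\[
\frac1{P[B_v]}\sum_{y:\ x\text{ is large for the first time at }vay}q_{vay}(x)\,\one\{q_{vay}(x')>t_{vay}\}.
\]
Its mean is at most $2\eta$ by Lemma~\ref{lem:open}(i). It can grow only while $x$ has never been large, and then its expected remaining increase is at most $q_v(x)/P[B_v]\le\Gamma$. So it is tame. We claim that, for large $M$ and $Q[h^2]=1$,
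\begin{equation}\label{eq:one}
\E\Psi_i(h)\le(1+\gamma/4)\eta+4\sum_{j<l}\E O_i(x_j,x_l),
\end{equation}
where the two arguments of each overlap may be taken in either order.

For $f\ge0$, let
\[
\mathcal U(f):=\min_{c\in\mathbb R}Q[f(h-c)^2]=Q[fh^2]-Q[fh]^2/Q[f].
\]
Then $\E\Psi_i(h)=1-\sum_{v\in\mathcal E}\mathcal U(B_v)$. Stop the examiner at the first node where some $x_j$ is outside $S_v$, and let $\mathcal N$ be the set of these nodes. At the other terminal nodes, $B_v=q_v$ on the tuple. Applying \eqref{eq:eta} to $Q$ and the stopped examiner, we get
\[
\E\Psi_i(h)\le\eta+\sum_{v\in\mathcal N}\mathcal U(q_v)
\le\eta+4\sum_{j<l}\sum_{v\in\mathcal N}\min\{q_v(x_j),q_v(x_l)\}.
\]
For the second inequality, take as $c$ the value of $h$ at a point of the tuple where $q_v$ is largest, and use $|h|\le\sqrt k$.

Fix $j\ne l$. The nodes of $\mathcal N$ at which $x_j$ has never been large contribute at most $(2k+16L)\eta/M+MT^{-3}$, by Lemma~\ref{lem:open}(ii), (iii) and \eqref{eq:badmass}. Group the other nodes by the node $v'$ at which $x_j$ first became large. Each group contributes at most
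\[
\min\{q_{v'}(x_j),q_{v'}(x_l)\}\le q_{v'}(x_j)\bigl(\one\{q_{v'}(x_l)>t_{v'}\}+1/M\bigr).
\]
The sum of these bounds is at most $\E O_i(x_j,x_l)+2\eta/M$. This proves \eqref{eq:one}.

\step{2} We sum over the respondents. The first term of $\Psi_i(h)$ lies in $[0,\Gamma]$ and has mean $O(\eta)$ by \eqref{eq:one}. So $\Psi_i(h)$ is tame. Apply Lemma~\ref{lem:conc} to $\Psi_i(h)-4\sum_{j<l}O_i(x_j,x_l)$, for all orders of the arguments and all $h$ in a fine net of the unit sphere. The size of this net depends only on $\gamma$. Since $\sum_i\Psi_i$ is a nonnegative quadratic form, all $h$ with $Q[h]=0$ satisfy
\begin{equation}\label{eq:tuple}
\sum_i\Psi_i(h)\le\Bigl((1+\gamma)\eta n+8\sum_{j<l}\min\{O(x_j,x_l),O(x_l,x_j)\}+\Xi(x_1,\dots,x_k)\Bigr)Q[h^2].
\end{equation}
Here $O:=\sum_iO_i$, and $\Xi\ge0$ has mean at most $Ce^{-cm}$ for every tuple.

By the definitions of good nodes and risky questions,
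\[
P[O(x,\cdot)]\le(2/L)\,O(x,x)+\Xi'(x),\qquad P[\Xi']\le T^{-3}.
\]
By Lemma~\ref{lem:conc}, $O(x,x)$ exceeds $3\eta n$ by an amount whose mean is at most $Ce^{-cm}$. With probability tending to one, all three error terms therefore have averages $O(T^{-3})$ over independent arguments drawn from $P$. We work on this event.

\step{3} We average over the tuple. Let $P[h]=0$, $\|h\|\le1$, and first suppose $|h|\le2T$. Apply \eqref{eq:tuple} to $h-Q[h]$, where $x_1,\dots,x_k$ are independent with law $P$. By Jensen's inequality and the convexity of $(a,b)\mapsto a^2/b$, the average of the left side is at least $(1-1/k)^2\mathcal I(h)$, where
\[
\mathcal I(h):=\sum_i\ip{h}{G_i}^2+P[\bar Dh^2].
\]
On the right side, use $Q[(h-Q[h])^2]\le k^{-1}\sum_ah(x_a)^2$. For each index $a$ and each pair, choose the order in which the second argument of $O$ has an index other than $a$, and average over that argument first. This gives
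\[
(1-1/k)^2\mathcal I(h)\le(1+\gamma+24k^2/L)\,\eta n\|h\|^2+o(1).
\]
Choose $k$ and $L$ so that $(1-1/k)^{-2}\le1+\gamma/2$ and $24k^2/L\le\gamma/4$. Then
\begin{equation}\label{eq:budget}
\mathcal I(h)\le(1-3\gamma)m\|h\|^2+O(1).
\end{equation}
The bound on $|h|$ can be removed. Let $h'$ be $h\one\{|h|\le T\}$ minus its mean, so that $P[|h-h'|]\le2/T$. Since $G_i\le\Gamma$ and $n\le T$,
\[
\mathcal I(h)\le\mathcal I(h')+(1-3\gamma)m\,P[h^2\one\{|h|>T\}]+O(1).
\]
Hence \eqref{eq:budget} holds uniformly over all $h$ with $P[h]=0$ and $\|h\|\le1$.

\step{4} We relate $\mathcal I$ to $\Sigma$. Let $\|h\|=1$ and $\bar h:=P[h]$. Integration by parts, applied to $G_i-1=U_i-A_i$, gives
\[
\sum_i\ip h{G_i-1}^2=m\ip h{Vh}-2\int\ip bh\ip h{dD}+2\bar h\ip hD+\ip h{\mathcal Mh},
\]
where $\mathcal M:=2\sum_i\int(G_{i,-}-1)\otimes dU_i$ and $G_{i,-}$ denotes the left limit. This is a martingale with $\E\|\mathcal M\|_{\rm HS}^2\le Cm$. The number of open respondents is $P[D]-\sqrt m\,P[u]$, and each of them contributes $\bar h^2$ to the left side. A hidden respondent contributes $\ip{h-\bar h}{G_i}^2$. Using Lemma~\ref{lem:basic}(i), we obtain
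\[
m\bigl(1-\ip h{\Sigma h}\bigr)=\mathcal I(h-\bar h)+O_p(\sqrt m)
\]
uniformly in $h$. The lemma follows from \eqref{eq:budget}.
\end{proof}

\section{Positivity of the extrapolated simulator}\label{S5}
\subsection{Likelihood of a plug-in simulator}
Define a \emph{reference law} as follows. Draw an extended transcript of the cleaned protocol. Given it, draw independent Poisson count vectors $N_1,N_2$ with intensities $\kappa mP$ and $m(w-\kappa)P$. They represent the pilot and the other unopened sample points. Note that $w-\kappa\ge2\gamma$, and that the law of $N_1+N_2$ does not depend on $\kappa$. With means taken given the transcript, put
\[
Z_a(x):=\frac{N_a(x)-\E N_a(x)}{\sqrt m\,P(x)}\quad(a=1,2),\qquad Z:=Z_1+Z_2,\qquad h:=Z_1/\kappa,
\]
and
\begin{equation}\label{eq:ell}
\ell_\kappa:=\exp\Bigl(\ip uh-\frac12\ip h{Vh}+\Bigl\langle Z_2,\frac{Fh}{w-\kappa}\Bigr\rangle-\frac12P\Bigl[\frac{(Fh)^2}{w-\kappa}\Bigr]\Bigr).
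\end{equation}

\begin{lemma}\label{lem:lan}
Consider the joint law of the transcript, the pilot, and the other unopened points under $\mathsf K_\kappa$. Let $\tilde\ell_\kappa$ be the density of its absolutely continuous part with respect to the reference law. Then $(\ell_\kappa-\tilde\ell_\kappa)_+=o_p(1)$ under the reference law.
\end{lemma}
\begin{proof}
Under the reference law, $\hat P=N_1/(\kappa m)$ is independent of the transcript. Put
\[
z:=\hat P[b]-1=\ip hb/\sqrt m .
\]
During one question, $z$ is a monotone function of $\xi$. Its extreme values thus come from at most $3T$ functions bounded by $\Gamma$. Bernstein's inequality gives $\sup|z|=O_p(\sqrt{(\ln T)/m})=o_p(1)$.

\step{1} We make two harmless changes to the simulator. First, add fictitious Poisson points with marks above $(1-\kappa)m$. By lack of memory, a respondent then opens with $x$ at rate $P(x)H(x)/\hat P[B^\xi]$. Given the transcript and the pilot, the other real unopened points are Poisson with intensity $((1-\kappa)m-\hat D)_+P$. Nothing changes unless a fictitious point is opened.

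The density of a transcript is now a product of the following factors: $\hat P[B_{vay}]/\hat P[B^1]$ for each hidden answer, $P(x)q_{vay}(x)/\hat P[B^\xi]$ for each opening, $\exp(-P[\hat D])$, and the probabilities of the answers given by open respondents.

Second, let the simulator use the cleaned functions $B$. With reference probability $1-o(1)$, there is no halt, no hidden respondent moves to a bad node, and no respondent stays hidden until $P[B^\xi]<T^{-2}P[B_v]$. On this event the numerators above are unaffected. Cleaning changes $B^\xi$ and $H$ by at most $M^2T^{-4}P[B_v]$ pointwise. So each denominator changes by a factor $1+O(T^{-2})$, and $\hat D$ changes by $O(T^{-2})(\hat D+T)$. Hence the density changes by a factor $1+o_p(1)$, and the conditional Poisson law changes by $o_p(1)$ in variation.

We now have $d\hat D=dD/(1+z)$. By Lemma~\ref{lem:basic}(i), with reference probability $1-o(1)$ no fictitious point is opened. By the same lemma, we may replace $\hat D$ by $\int d\bar D/(1+z)$ in the conditional Poisson law.

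\step{2} We expand the likelihood ratio of the transcript. Compare the simulator with \eqref{eq:true}. A hidden answer contributes the factor $(1+z)/(1+z_-)$, an opening contributes $1/(1+z_-)$, and the waiting times contribute $\exp\int z(1+z)^{-1}P[dD]$. Between jumps, $\sqrt m\,du=b\,P[dD]$. Therefore the ratio is
\[
e^{Y}\prod_{\rm jumps}(1+\Delta Y)e^{-\Delta Y},\qquad Y:=\int\frac{\ip h{du}}{1+z_-}.
\]
The martingale $\ip hu$ has quadratic variation $\ip h{Vh}$, whose mean is $\kappa^{-1}\E\tr V\le C$. Stop when $|z|$ exceeds a threshold that tends to zero sufficiently slowly. This shows that $Y=\ip hu+o_p(1)$, that $\sum(\Delta Y)^2=\ip h{Vh}+o_p(1)$, and that the largest jump of $Y$ is $o_p(1)$. So the logarithm of the ratio is $\ip uh-\ip h{Vh}/2+o_p(1)$.

\step{3} We expand the likelihood ratio of $N_2$. Its intensity $\nu=m(w-\kappa)P$ is multiplied by $1+f$, where
\[
f:=\frac1{m(w-\kappa)}\int\frac{z}{1+z}\,d\bar D .
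\]
Given the transcript, $\int|z|\,d\bar D(x)$ has second moment at most $Cm$ for every $x$. Hence $\sup|f|=o_p(1)$, $\nu[f^2]=O_p(1)$, and $\|\sqrt m\,f-Fh/(w-\kappa)\|=o_p(1)$. The log-likelihood ratio is
\[
N_2[\ln(1+f)]-\nu[f]=(N_2-\nu)[f]-\nu[f^2]/2+o_p(1).
\]
Up to $o_p(1)$, this is the sum of the last two terms in \eqref{eq:ell}. Since $\ell_\kappa=O_p(1)$, the lemma follows.
\end{proof}

\subsection{The Gaussian model}
Fix the transcript. In the \emph{Gaussian model}, $Z_1$ and $Z_2$ are replaced by independent centered Gaussian vectors with the same covariance operators, namely $\kappa I$ and $w-\kappa$.

\begin{lemma}\label{lem:transfer}
Fix $K<\infty$, finitely many $\kappa_j\in[\gamma/2,\gamma]$, and real numbers $a_j$. Given the transcript, the values of
\[
\E\Bigl|\sum_ja_j\,\E\bigl[\min\{\ell_{\kappa_j},K\}\bigm|Z\bigr]\Bigr|
\]
under the reference law and in the Gaussian model differ by $o_p(1)$.
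\end{lemma}
\begin{proof}
We may restrict to transcripts on which the quantities in Lemma~\ref{lem:basic} are bounded. Remove from $V$ and $F$ the parts $V_\alpha$ and $F_\alpha$ with singular values at most $\alpha$. We have
\[
\|V_\alpha\|_{\rm HS}^2\le\alpha\tr V,\qquad
\|F_\alpha\|_{\rm HS}^2\le\alpha\|F'\|_{\rm trace}+\Gamma\|F''\|_{\rm HS},
\]
and both can be made arbitrarily small. In either model, $\ip h{V_\alpha h}$ has mean $\kappa^{-1}\tr V_\alpha$ and variance at most $C\|V_\alpha\|_{\rm HS}^2+O(1/m)$. Also, $\E\|F_\alpha h\|^2=\|F_\alpha\|_{\rm HS}^2/\kappa$.

Thus, up to an arbitrarily small error in $L^1$, $\min\{\ell_\kappa,K\}$ is the same function in both models of a bounded number of statistics $\ip{Z_a}f$. These functions form a bounded, locally equicontinuous family. The test functions $f$ are bounded in $L^4(P)$. Indeed, $u$ is; the retained eigenfunctions of $V$ are at most $\sqrt{V(x,x)/\alpha}$ in modulus; and the retained singular functions of $F$ are at most $\Gamma/\alpha$ in modulus.

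Given $N_1+N_2$, each point at $x$ belongs to $N_1$ independently with probability $\kappa/w(x)$. The conditional means of our statistics are the same linear functions of $Z$ as in the Gaussian model. Their conditional covariances differ from the Gaussian ones by $o_p(1)$. By Lyapunov's central limit theorem, each conditional expectation is, up to $o_p(1)$, the same bounded equicontinuous function of boundedly many linear statistics of $Z$ as in the Gaussian model. A second application of that theorem, to these statistics, completes the proof.
\end{proof}

In the Gaussian model, let $\rho_s$ be the law of $Z$ weighted by $\ell_\kappa$, where $s=1/\kappa$. Put
\[
R_s:=s(I+sV)^{-1},\qquad\Theta(s):=\det(I+sV)^{-1/2}\exp\bigl(\tfrac12\ip u{R_su}\bigr).
\]
The first two terms in \eqref{eq:ell} turn the law of $h$ into $\Theta(s)$ times the Gaussian law $\mathrm N(R_su,R_s)$. The last two terms shift $Z_2$ by $Fh$. Since $\kappa I+F=R_s^{-1}+(F-V)$, we obtain
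\begin{equation}\label{eq:rho}
\rho_s=\Theta(s)\;\mathrm N\bigl(u+(F-V)R_su,\ \ \Sigma+(F-V)R_s(F-V)^*\bigr).
\end{equation}
If $\Sigma$ is positive definite, this formula also makes sense at $s=0$. There it gives the \emph{probability} measure $\rho_0=\mathrm N(u,\Sigma)$.

\begin{lemma}\label{lem:gauss}
The rectangle $\Omega$ can be chosen so that the following holds whenever $\tr V\le C_0$ and $\Sigma\succeq2\gamma I$. The map $s\mapsto\rho_s$ extends holomorphically to $\Omega$, with values in the complex measures, and $\|\rho_s\|_1\le C\,\Theta(4/\gamma)$ on $\Omega$.
\end{lemma}
\begin{proof}
Consider a Gaussian density with complex mean $\mu_1+\mathrm i\mu_2$ and complex symmetric covariance $S_1+\mathrm iS_2$, where $S_1\succ0$. Diagonalize $S_1$ and $S_2$ simultaneously, and let $\sigma_a$ be the eigenvalues of $S_1^{-1/2}S_2S_1^{-1/2}$. Direct integration shows that the $L^1$ norm of the density is
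\begin{equation}\label{eq:cg}
\prod_a(1+\sigma_a^2)^{1/4}\exp\bigl(\tfrac12\|S_1^{-1/2}\mu_2\|^2\bigr).
\end{equation}
Let $s$ be within a small distance $\alpha$ of some $s'\in[0,2/\gamma]$. Then $R_s-R_{s'}$ has operator norm at most $C\alpha$, while $\|F-V\|_{\rm HS}\le C$. So the parameters in \eqref{eq:rho} satisfy $S_1\succeq\gamma I$, $\|S_2\|_{\rm HS}\le C$, and $\|\mu_2\|\le C\alpha\|u\|$. The determinant in $\Theta(s)$ is bounded above and below in modulus. Hence the densities depend holomorphically on $s$, and \eqref{eq:cg} gives
\[
\|\rho_s\|_1\le C\exp\bigl(\tfrac12\ip u{R_{2/\gamma}u}+C\alpha\|u\|^2\bigr).
\]
Since $R_{4/\gamma}-R_{2/\gamma}\succeq cI$, a small $\alpha$ proves the claim.
\end{proof}

For $\Lambda>0$, let $\mathcal G$ be the event that $\|u\|<\Lambda$ at all times, $\tr V<C_0$, and $\Sigma\succeq2\gamma I$. By Doob's inequality and Lemmas~\ref{lem:basic} and~\ref{lem:budget}, $\Pr(\mathcal G)\ge1-C\Lambda^{-2}-o(1)$. The next lemma excludes the possibility that the investigator overfits the pilot.

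\begin{lemma}\label{lem:mass}
For fixed $\Lambda$ and $s\in(0,2/\gamma]$,
\[
\E[\Theta(4/\gamma)\one_{\mathcal G}]\le1+o(1),\qquad\E[\Theta(s)\one_{\mathcal G}]\ge1-Ce^{-c\Lambda^2}-o(1).
\]
\end{lemma}
\begin{proof}
For $0<s\le4/\gamma$, regard $\Theta(s)$ as a process. Stop it when $\|u\|\ge\Lambda$ or $\tr V\ge C_0$. The jumps of $u$ have norm at most $\Gamma/\sqrt m$, so the stopped process is bounded.

Between jumps, $d\Theta=\Theta\ip{R_su}{du}$. At a jump, $\Theta$ is multiplied by $\E\exp(\zeta-\zeta^2/2)$, where $\zeta=\ip g{\Delta u}$ and $g\sim\mathrm N(R_su,R_s)$, with parameters taken just before the jump. For all real $\zeta$ we have $|e^{\zeta-\zeta^2/2}-1-\zeta|\le C|\zeta|^3$. So the factor is $1+\ip{R_su}{\Delta u}+O_\Lambda(\|\Delta u\|^3)$. Since $u$ is a martingale and $\sum\|\Delta u\|^3=O(m^{-1/2})$, the stopped value of $\Theta(s)$ has mean $1+o(1)$. This proves the first claim.

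For $s\le2/\gamma$, the stopped values satisfy $\Theta(s)\le Ce^{-c\|u\|^2}\Theta(4/\gamma)$. Hence stopping with $\|u\|\ge\Lambda$ contributes at most $Ce^{-c\Lambda^2}$ to the mean. The remaining part of the complement of $\mathcal G$ has probability $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $s_j,c_j$ from Lemma~\ref{lem:extra}, with $\tau'$ to be fixed at the end. Let $\mathsf J_j$ be the joint law, under $\mathsf K_{1/s_j}$, of the transcript and the counts $N_1+N_2$ of all unopened points. The transcript lists the opened points. So $\mathsf J_j$ can be identified with the joint law of the transcript and the main sample. Under this identification, $\mathsf J:=\sum_jc_j\mathsf J_j$ is the joint signed law for $\mathsf R$.

Below, $o^*(1)$ denotes a quantity that vanishes when we pass first to the limit along the sequence, then let $K\to\infty$, and finally let $\Lambda\to\infty$. Let $\mathsf M_j$ be the measure with density
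\[
\one_{\mathcal G}\,\E\bigl[\min\{\ell_{1/s_j},K\}\bigm|\text{transcript},Z\bigr]
\]
with respect to the reference law. By Lemma~\ref{lem:lan}, $(\mathsf M_j-\mathsf J_j)_+$ has mass $o(1)$.

In the Gaussian model, $\E\ell_\kappa^p$ is bounded on $\mathcal G$ for some $p>1$. Indeed, integration over $Z_2$ leaves at most $\exp(p\ip uh+C(p-1)\|Fh\|^2)$, and $\|F\|_{\rm HS}\le\Gamma$. So in that model truncation at $K$ costs $o^*(1)$. By Lemmas~\ref{lem:transfer} and~\ref{lem:mass}, $\mathsf M_j$ has mass at least $1-o^*(1)$. Since $\mathsf J_j$ is a probability measure,
\begin{equation}\label{eq:JM}
\|\mathsf J_j-\mathsf M_j\|_1=o^*(1).
\end{equation}

On $\mathcal G$, Lemmas~\ref{lem:extra} and~\ref{lem:gauss} give
\begin{equation}\label{eq:ex}
\Bigl\|\sum_jc_j\rho_{s_j}-\rho_0\Bigr\|_1\le C\tau'\,\Theta(4/\gamma),
\end{equation}
where $\rho_0$ is a probability measure and $C$ does not depend on $\tau'$, $K$, or $\Lambda$. Combining \eqref{eq:JM}, Lemma~\ref{lem:transfer}, \eqref{eq:ex}, and Lemma~\ref{lem:mass}, we obtain
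\[
\|\mathsf J\|_1\le1+C\tau'+o^*(1).
\]
In the same way, up to $o^*(1)$ in norm, the transcript marginal of $\mathsf J$ has density $\one_{\mathcal G}\sum_jc_j\Theta(s_j)$ with respect to the reference law. Taking total masses in \eqref{eq:ex} shows that this marginal is within $C\tau'+o^*(1)$ of the law of the cleaned transcript.

Finally, the mean of $\|\mathsf K-\mathsf R\|_1=\|\mathsf R\|_1-1$ over the main sample is $\|\mathsf J\|_1-1$. Hence the error of $\mathsf K$ has limit superior at most $C\tau'$. Choose $\tau'$ so that this is less than $\tau$. Since the sequence of protocols and distributions was arbitrary, a constant $C'_\tau$ as in the theorem exists.
\end{proof}

\section{Dependence on the assumptions}\label{S6}
\emph{The constant cannot be lowered.} Let all respondents use one fixed channel $W$, and take $P$ and $h$ as in \eqref{eq:eta}. Compare $P$ with $(1+h/\sqrt n)P$. By the central limit theorem for log-likelihood ratios, the variational distance between the transcripts tends to $2\Phi(\sqrt J/2)-1$. Here $J$ is the left side of \eqref{eq:eta}, and $\Phi$ is the standard normal distribution function. For $\lambda n$ raw samples, the limit is the same with $\lambda P[h^2]$ in place of $J$. So simulation with vanishing error requires $\lambda\ge\eta(W)$. Erasure has $\eta(W)=\delta$, and the mechanism in the proof of Corollary~\ref{cor:dp} attains the constant stated there.

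\emph{Security must hold against all examiners.} Suppose that $|\X|=2d$, and that an honest investigator picks $x$ uniformly and asks everybody whether their datum is $x$. Her transcript is $(0,1/d)$-differentially private, although the respondents are not $\delta$-secure for any $\delta<1$. Arrange $\X$ in $d$ pairs, with probabilities $(1\pm\sigma_jA\sqrt{d/n})/(2d)$ in the $j$-th pair. Here the $\sigma_j$ are independent random signs and $A$ is a large constant. The transcript determines one of the signs with probability at least $0.9$. With $\lambda n$ raw samples, the $d$ log-likelihood ratios of the signs are asymptotically Gaussian with variance $O(\lambda)$. So the same task requires $\lambda$ of order at least $1/\ln d$, rather than $1/d$.

\emph{The protocol must be classical.} Let the data be bits with mean $\theta$. Let one qubit visit all respondents, each of whom applies $\operatorname{diag}(1,e^{2\mathrm i\delta x})$. No quantum examiner achieves a trace distance above $\sin\delta$. Starting from the uniform superposition and measuring in a basis that contains it, the investigator obtains a sign with mean
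\[
\operatorname{Re}(1-\theta+\theta e^{2\mathrm i\delta})^n=\cos(2n\delta\theta)+o(1)\qquad\text{for }\delta=n^{-2/3}.
\]
She can thus separate two values of $\theta$ near $1/2$ at distance $O(1/(\delta n))$. This requires order $(\delta n)^2$ raw samples, far more than $\delta n$. The protocol is the standard one for phase estimation \cite{GLM}.

\section{Related work}\label{S7}
For binary data, Kairouz, Oh, and Viswanath \cite{KOV} found an $(\epsilon,\delta)$-private mechanism from which all others can be derived. They left larger alphabets open. Yoshida, Yung, and Hayashi \cite{YYH} treated the UC-security measure with arbitrary weights. Theorem~\ref{thm:erasure} answers, for equal weights, the question raised in their concluding remarks. Extreme points of the $(0,\delta)$-private channels have been studied by Elangovan and Jog \cite{EJ} and by Rawat et al.\ \cite{RVKS}, who classified them for three inputs. Our result shows that none of them asymptotically improves on erasure for a question about the population.

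The closest information-theoretic result is due to Polyanskiy and Wu \cite{PW}. A channel has contraction coefficient at most $\eta$ exactly when the erasure channel that reveals with probability $\eta$ is less noisy, and this comparison extends to products. It orders mutual informations but does not provide a simulation, as the three-letter example in Section~\ref{S1} shows. Duchi, Jordan, and Wainwright \cite{DJW} interpreted local privacy as a reduction of the effective sample size. For full interaction, Duchi and Rogers \cite{DR} proved lower bounds for particular estimation problems, and Joseph et al.\ \cite{JMNR} did so for hypothesis testing. Those bounds hold up to constant factors. For specific high-dimensional problems they can be much stronger than Corollary~\ref{cor:dp}, which instead applies to every problem.

Our theorems bound a deficiency in the sense of Le Cam \cite{LeCam}. Large-sample comparison of experiments with finitely many parameters is treated in \cite{MPST,FFHT}. Axelrod et al.\ \cite{AGHSV} studied how to produce additional raw samples from given ones. There the possible gain shrinks with the alphabet size, whereas our bound is uniform in it.

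Several ingredients are adapted from other settings. Raising levels through a marked Poisson process is the method of soft local times of Popov and Teixeira \cite{PT}. Removing a bias by varying a noise variance and extrapolating is the idea of simulation-extrapolation \cite{CS}. The product of value functions in Lemma~\ref{lem:conc} resembles arguments for concurrent composition \cite{Lyu}. Lemma~\ref{lem:lan} is a local asymptotic expansion of Le Cam's type.

\section{Concluding remarks}\label{S8}
Under the UC-security measure, $n$ respondents are worth $\delta n$ raw samples and asymptotically no more. This holds whatever the alphabet, the statistical task, and the pattern of classical interaction, provided that the number of questions is $e^{o(\delta n)}$. The mechanism that attains this value needs no interaction and no knowledge of the task.

Three limitations remain. The term $\ln T$ comes from union bounds over the questions, and we do not know whether it is necessary. The argument by sequences gives no explicit value of $C_\tau$. Finally, we do not claim that the simulator \eqref{eq:sim} can be computed efficiently. An efficient simulator would transfer computational lower bounds as well as statistical ones.

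\begin{thebibliography}{99}
\bibitem{Warner} S.~L. Warner, ``Randomized response: A survey technique for eliminating evasive answer bias,'' \emph{J. Amer. Statist. Assoc.}, vol.~60, pp.~63--69, 1965.
\bibitem{Canetti} R.~Canetti, ``Universally composable security: A new paradigm for cryptographic protocols,'' in \emph{Proc. FOCS}, 2001.
\bibitem{YYH} Y.~Yoshida, M.-H. Yung, and M.~Hayashi, ``Optimal mechanism for randomized responses under universally composable security measure,'' arXiv:1805.06278.
\bibitem{EJ} K.~Elangovan and V.~Jog, ``On the extreme points of the $(0,\delta)$ differential privacy polytope,'' in \emph{Proc. ISIT}, 2024, pp.~3059--3064.
\bibitem{RVKS} S.~Rawat, M.~Vajha, G.~R. Kurri, and A.~Sarwate, ``Extreme points of the $(0,\delta)$-LDP polytope with small input size and arbitrary output sizes,'' arXiv:2606.09161.
\bibitem{JMR} M.~Joseph, J.~Mao, and A.~Roth, ``Exponential separations in local differential privacy,'' in \emph{Proc. SODA}, 2020.
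\bibitem{KOV} P.~Kairouz, S.~Oh, and P.~Viswanath, ``Extremal mechanisms for local differential privacy,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017, pp.~211--249.
\bibitem{JMNR} M.~Joseph, J.~Mao, S.~Neel, and A.~Roth, ``The role of interactivity in local differential privacy,'' in \emph{Proc. FOCS}, 2019.
\bibitem{OP} O.~Ordentlich and Y.~Polyanskiy, ``Strong data processing constant is achieved by binary inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022; arXiv:2010.01987.
\bibitem{DM} C.~Dellacherie and P.-A. Meyer, \emph{Probabilities and Potential B}. North-Holland, 1982, ch.~VI.
\bibitem{GLM} V.~Giovannetti, S.~Lloyd, and L.~Maccone, ``Quantum metrology,'' \emph{Phys. Rev. Lett.}, vol.~96, 010401, 2006.
\bibitem{DJW} J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright, ``Minimax optimal procedures for locally private estimation,'' \emph{J. Amer. Statist. Assoc.}, vol.~113, pp.~182--201, 2018.
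\bibitem{DR} J.~Duchi and R.~Rogers, ``Lower bounds for locally private estimation via communication complexity,'' in \emph{Proc. COLT}, 2019.
\bibitem{LeCam} L.~Le~Cam, \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem{MPST} X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz, ``From Blackwell dominance in large samples to R\'enyi divergences and back again,'' \emph{Econometrica}, vol.~89, 2021.
\bibitem{FFHT} M.~U. Farooq, T.~Fritz, E.~Haapasalo, and M.~Tomamichel, ``Matrix majorization in large samples,'' arXiv:2301.07353.
\bibitem{AGHSV} B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan, and G.~Valiant, ``On the statistical complexity of sample amplification,'' arXiv:2201.04315.
\bibitem{PT} S.~Popov and A.~Teixeira, ``Soft local times and decoupling of random interlacements,'' \emph{J. Eur. Math. Soc.}, vol.~17, 2015.
\bibitem{CS} J.~R. Cook and L.~A. Stefanski, ``Simulation-extrapolation estimation in parametric measurement error models,'' \emph{J. Amer. Statist. Assoc.}, vol.~89, 1994.
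\bibitem{Lyu} X.~Lyu, ``Composition theorems for interactive differential privacy,'' in \emph{Proc. NeurIPS}, 2022.
\end{thebibliography}
\end{document}
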